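# The Free-Energy Cost of Gaussian Chance-Constraint Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained active inference minimizes a free energy while limiting the probability that a variable leaves a safe region. To keep messages Gaussian, van de Laar, Şenöz, Özçelikkale and Wymeersch alternate an exact correction of the belief with moment matching. We ask how much free energy this loop spends, compared with the best Gaussian belief that satisfies the constraint. For a convex safe region in dimension $d$ the loop always stops, and its cost falls into three regimes. If at least half of the incoming mass is safe, the worst-case ratio to the optimum is $d$, up to logarithmic factors. If the region is also symmetric about the incoming mean, the ratio is bounded independently of $d$. If little of the incoming mass is safe, the cost can be exponential in the optimum, already for circular cones of fixed dimension, and it is never more than exponential.

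## 1 Introduction

An agent that plans under uncertainty usually has to accept a small probability of failure. Active inference describes planning as free energy minimization (Friston, 2010), and van de Laar et al. (2021) showed how to include a bound on this probability. Their exact solution rescales the belief inside and outside a safe region, and can be computed by an auxiliary node in a factor graph.

The rescaled belief is discontinuous. Their Algorithm 1 therefore replaces it by a Gaussian with the same moments, in the manner of expectation propagation (Minka, 2001). This Gaussian violates the constraint again, so the two operations are repeated. Each operation is optimal for the belief it receives, but after the first pass neither refers to the incoming message. It is thus unclear whether the result nearly minimizes the free energy from which the method was derived. To our knowledge, this question has not been studied.

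Earlier work describes a single pass. The loop is an alternating minimization of relative entropy (Csiszár and Tusnády, 1984; Amari, 1995), and a pass is a smoothed cross-entropy update (Ollivier et al., 2017). Such methods have monotonicity properties and rates of approach to stationarity (Akimoto and Ollivier, 2013; Kunstner et al., 2021). These results do not determine which feasible belief is reached. Dykstra (1985) showed that successive entropy projections can miss the closest feasible point, and supplied correction terms for convex families of distributions. The Gaussian family is not convex.

This paper determines the worst-case order of the loss for convex safe regions. After proving that the loop stops (Theorem 1), we obtain three main results:

1. If at least half of the incoming mass is safe, the loop spends $O(d)$ times the optimum. There are regions where it spends $d^{1-o(1)}$ and the optimum is polylogarithmic in $d$. (Theorem 2)
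2. If the region is also symmetric about the incoming mean, the factor is independent of $d$. (Theorem 3)
3. Without an assumption on the safe mass, the worst-case cost is exponential in the optimum, in every sufficiently large fixed dimension. (Theorem 4)

## 2 Problem Statement

We consider one chance-constrained variable $x\in\mathbb R^d$, with a closed safe region $\mathcal S$ of positive volume. The allowed violation probability $\epsilon>0$ and the tolerance $\delta>0$ are fixed, with $\epsilon+\delta<1/2$. We put $\alpha=1-\epsilon$.

Relative entropy is denoted by $D(\cdot\|\cdot)$, and the standard normal density and distribution function by $\varphi$ and $\Phi$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### 2.1 The Correction Loop

Let $q_0$ be the normalized incoming Gaussian message. After $t$ passes the belief is $q_t=\mathcal N(m_t,\Sigma_t)$, with safe mass $p_t=q_t(\mathcal S)$. While $p_t<\alpha-\delta$, Algorithm 1 of van de Laar et al. (2021) forms
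$$
\hat q_t=(1-\theta_t)\,q_t+\theta_t\,q_t(\cdot\mid\mathcal S),\qquad \theta_t=\frac{\alpha-p_t}{1-p_t},\tag{1}
$$
which has safe mass exactly $\alpha$. It then takes $q_{t+1}$ to be the Gaussian with the mean and covariance of $\hat q_t$. We write $N$ for the number of passes, so that the outgoing message is $q_N/q_0$. We assume $p_0<\alpha-\delta$, since otherwise no pass is made.

Let $b_t$ be the gradient of $m\mapsto\mathcal N(m,\Sigma_t)(\mathcal S)$ at $m_t$, and let $H_t$ be minus its Hessian. Put $\kappa_t=\theta_t/p_t$. Differentiating the Gaussian density gives
$$
m_{t+1}=m_t+\kappa_t\Sigma_tb_t,\qquad \Sigma_{t+1}=\Sigma_t-\Sigma_tK_t\Sigma_t,\qquad K_t=\kappa_tH_t+\kappa_t^2b_tb_t^\top.\tag{2}
$$
Since $1-\theta_t\ge\epsilon$, the mixture (1) also shows that
$$
\Sigma_{t+1}\succeq\epsilon\,\Sigma_t.\tag{3}
$$

### 2.2 Free Energy of a Gaussian Belief

Up to a constant, the free energy of a belief at the constrained variable is $F[q]=D(q\|q_0)$. In a Gaussian model on a tree, this is the increase in minimal Bethe free energy caused by fixing the marginal to $q$. We compare
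$$
F^{\rm loop}=F[q_N]\qquad\text{with}\qquad F^\star=\inf\{F[q]: q\text{ Gaussian},\ q(\mathcal S)\ge\alpha\}.
$$
Both quantities concern Gaussian beliefs, so the comparison isolates the effect of the loop. Define
$$
h(p)=\alpha\log\frac\alpha p+\epsilon\log\frac{\epsilon}{1-p},\qquad h_t=h(p_t).
$$
The exact correction costs $F[\hat q_0]=h_0$, and the data processing inequality gives $h_0\le F^\star$.

We address two questions:

1. Does the loop stop? (Theorem 1)
2. How large can $F^{\rm loop}$ be in terms of $F^\star$? (Theorems 2–4)

Both are invariant under invertible affine maps, so we take $q_0=\mathcal N(0,I)$.

## 3 Cost of the Correction Loop

We first examine a single pass, and then treat the three regimes. Appendix A states the published inequalities that we use. Appendix B contains the proofs.

### 3.1 Termination

**Lemma 1.** *For any safe region, every pass satisfies $p_t\le p_{t+1}<\alpha$ and*
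$$
D(q_{t+1}\|q_t)\le h_t-h_{t+1}.\tag{4}
$$

*Proof.* See Appendix B.1.

Inequality (4) is the usual descent property of alternating minimization. The strict bound $p_{t+1}<\alpha$ shows that the tolerance is indispensable, since no iterate meets the constraint exactly.

**Lemma 2.** *Let $\mathcal S$ be convex. Every pass satisfies*
$$
D(q_{t+1}\|q_t)\ge\frac{(\alpha-p_t)^2}{256\,d}.\tag{5}
$$
*If $p_t\ge1/2$, then also $H_t\succeq0$ and $\Sigma_{t+1}\preceq\Sigma_t$.*

*Proof.* See Appendix B.2.

The geometric ingredients of this lemma are known. Bounds like (5) on the low-order moments of convex sets go back to De and Servedio (2019), and our proof follows the in-radius and isoperimetry argument of De et al. (2022). The second assertion comes from Ehrhard's inequality; see Fogarty (2026) for a related comparison above the median.

**Theorem 1.** *For every convex safe region and every incoming Gaussian belief,*
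$$
N\le\frac{2048\,d}{\epsilon}\Big(h_0+2\log\frac1\delta\Big).
$$

*Proof.* See Appendix B.3.

The theorem fails for general regions. In the plane, let $\mathcal S$ consist of three equally spaced sectors of opening $60^\circ$ with apex at the origin. Then $p_0=1/2$, and $q_0(\cdot\mid\mathcal S)$ has mean zero and covariance $I$. The loop stays at $q_0$ forever.

### 3.2 Mostly Safe Incoming Beliefs

When $p_0\ge1/2$, Lemmas 1 and 2 show that the covariance decreases throughout. In particular, the outgoing message has positive semidefinite precision. The next theorem is our main result.

**Theorem 2.**

*(a) If $\mathcal S$ is convex and $p_0\ge1/2$, then*
$$
F^{\rm loop}\le\frac{4096\,(2+\log(1/\epsilon))}{\epsilon}\;d\,F^\star.
$$

*(b) There is $C=C(\epsilon,\delta)$ such that, for all sufficiently large $d$, some convex $\mathcal S\subset\mathbb R^d$ with $p_0\ge1/2$ satisfies*
$$
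F^\star\le C\log^{27}d,\qquad F^{\rm loop}\ge\frac{d}{4\log^{16}d}.
$$

*Proof.* See Appendices B.4 and B.5.

The worst-case ratio is therefore $d^{1-o(1)}$. Part (b) is asymptotic, and we have not optimized its logarithmic exponents. The cheap belief in (b) is simply a translate of $q_0$.

### 3.3 Symmetric Safe Regions

The loss in Theorem 2 arises because the loop shrinks the variance in directions along which the mean must later move. Under symmetry the mean never needs to move, and the dependence on $d$ disappears.

**Theorem 3.** *There is $C=C(\epsilon,\delta)$ such that $F^{\rm loop}\le CF^\star$ in every dimension, whenever $p_0\ge1/2$ and $\mathcal S$ is convex and symmetric about the incoming mean.*

*Proof.* See Appendix B.6.

The proof combines a three-point argument for entropy projections (Bregman, 1967) with the Gaussian (B)-theorem (Cordero-Erausquin et al., 2004).

### 3.4 Mostly Unsafe Incoming Beliefs

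When $p_0$ is small, the two components of (1) can lie far apart. Moment matching then increases the variance, and this increase can compound.

**Theorem 4.**

*(a) There is $C=C(d,\epsilon,\delta)$ such that $F^{\rm loop}\le\exp(C(1+F^\star))$ for every convex $\mathcal S\subset\mathbb R^d$.*

*(b) Fix $d\ge2+16/\epsilon$. There are $c>0$ and a sequence of circular cones in $\mathbb R^d$ along which $F^\star\to\infty$ and $F^{\rm loop}\ge\exp(cF^\star)$.*

*Proof.* See Appendix B.7.

## 4 Worst-Case Safe Regions

This section defines the regions behind the two lower bounds and describes informally how the loop behaves on them.

### 4.1 A Relay of Coordinates

For large $d$, put
$$
\lambda=\log d,\qquad k=\lceil\lambda\rceil,\qquad n=d-k,\qquad B=\lambda^5,\qquad L=\lambda^{13}.
$$
Write the variable as $(x,y)\in\mathbb R^k\times\mathbb R^n$. Fix $p_*\in(1/2,\alpha-\delta)$, and choose $r$ so that the cube $[-r,r]^n$ has standard Gaussian measure $p_*$. Define
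$$
U(x)=-\log\sum_{j=1}^ke^{-(x_j+jB)}-\frac1k\sum_{j=1}^k\psi(x_j),\qquad \psi(u)=\frac14\sqrt{\lambda^2+u^2}+\frac{u^2}{\lambda L},
$$
and
$$
\mathcal S=\Big\{(x,y):\ \|y\|_\infty\le r+\frac{U(x)}{rL}\Big\}.\tag{6}
$$
The function $U$ is concave, so $\mathcal S$ is convex.

A belief can become safer in two ways. It can raise all $k$ coordinates of $x$ by order $L$, which is cheap. It can also reduce the variance of all $n$ coordinates of $y$, which is expensive.

The first term of $U$ is a smoothed minimum. Coordinate $j$ therefore receives almost no push until coordinate $j-1$ has advanced by order $B$. While it waits near zero, the curvature of $\psi$ increases its precision, so that it moves slowly once its turn comes. The waiting times grow geometrically, and the loop is forced to use the expensive route.

### 4.2 A Narrow Cone

For Theorem 4 we take
$$
\mathcal S=\{(x,y)\in\mathbb R\times\mathbb R^{d-1}:\ |y|\le wx\},\tag{7}
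$$
with $w$ small. A cheap feasible belief stays near the apex and shrinks its transverse variance to $w^2$, at a cost of order $\log(1/w)$.

By (3), the loop can shrink this variance only gradually. Meanwhile the growing cross-section pulls the belief along the axis. Each displacement enlarges the axial variance, which enlarges the next displacement. The mean ends at a distance of at least a positive power of $1/w$.

## 5 Conclusions

We compared the Gaussian correction loop of chance-constrained message passing with the variational problem that motivates it. For convex safe regions the loop always stops. When the incoming belief is mostly safe, it is optimal up to a constant for variables of bounded dimension and for centered symmetric regions.

Outside these cases its free energy can be far from optimal. The loss reaches a factor of $d^{1-o(1)}$ for mostly safe beliefs, and it can be exponential for mostly unsafe beliefs. Both losses occur with exact moments and a single convex constraint.

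These results concern one message update. They leave open the exact logarithmic factors in Theorem 2, the smallest dimension in Theorem 4(b), and the effect of an outer schedule that revises the incoming message.

## Appendix A: Gaussian Inequalities

Here $\gamma$ is the standard Gaussian measure, $\mathcal K$ is a closed convex set, and "symmetric" means $\mathcal K=-\mathcal K$.

- **(A1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). A nonnegative variable $Y$ with log-concave density satisfies $\operatorname{Var}Y\le(\mathbb EY)^2$ (Barlow et al., 1963).
- **(A2)** The Euclidean $a$-neighborhood of a set of Gaussian measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+a)$ (Borell, 1975).
- **(A3)** The function $m\mapsto\Phi^{-1}(\gamma(\mathcal K-m))$ is concave (Ehrhard, 1983).
- **(A4)** Conditioning a Gaussian on $\mathcal K$ does not increase its covariance matrix (Brascamp and Lieb, 1976).
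- **(A5)** If $\mathcal K$ is symmetric and $\Sigma'\preceq\Sigma$, then $\mathcal N(0,\Sigma')(\mathcal K)\ge\mathcal N(m,\Sigma)(\mathcal K)$ (Anderson, 1955).
- **(A6)** If $\mathcal K$ is symmetric and $A$ is a symmetric matrix, then $a\mapsto\log\gamma(e^{aA}\mathcal K)$ is concave (Cordero-Erausquin et al., 2004).
- **(A7)** If $Z$ is centered Gaussian, $\mathcal K$ is symmetric and $\mathbb P(Z\in\mathcal K)\ge2\Phi(a)-1$, then $\mathbb P(Z\in R\mathcal K)\ge2\Phi(Ra)-1$ for $R\ge1$ (Latała and Oleszkiewicz, 1999).
- **(A8)** The function $\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$ is a metric on positive definite matrices (Bhatia, 2007, Ch. 6).

We also use the formula
$$
D\big(\mathcal N(m',\Sigma')\,\|\,\mathcal N(m,\Sigma)\big)=\tfrac12|\Sigma^{-1/2}(m'-m)|^2+\tfrac12\sum_i(v_i-1-\log v_i),\tag{8}
$$
where the $v_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$.

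## Appendix B: Proofs

### B.1 Proof of Lemma 1

The function $\log(q_{t+1}/q_t)$ is quadratic, so it has the same expectation under $\hat q_t$ and $q_{t+1}$. Hence
$$
h_t=D(\hat q_t\|q_t)=D(\hat q_t\|q_{t+1})+D(q_{t+1}\|q_t).
$$
Data processing gives $D(\hat q_t\|q_{t+1})\ge h_{t+1}$, which proves (4).

The ratio $\hat q_t/q_t$ takes exactly two values, each on a set of positive measure. Thus $\hat q_t$ is not Gaussian, and $D(q_{t+1}\|q_t)<h_t$. If $p_{t+1}\ge\alpha$, data processing would give $D(q_{t+1}\|q_t)\ge h_t$. Therefore $p_{t+1}<\alpha$. Finally, $h$ is strictly decreasing on $(0,\alpha)$, so (4) implies $p_{t+1}\ge p_t$. ∎

### B.2 Proof of Lemma 2

Choose coordinates in which $q_t=\gamma$, and write $p=p_t$. Let $\mu=\gamma(\cdot\mid\mathcal S)$, $\bar x=\mathbb E_\mu x$ and $M=\mathbb E_\mu xx^\top-I$. We claim that
$$
\max\{|\bar x|,\|M\|_F\}\ge\frac{1-p}{4\sqrt d}.\tag{9}
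$$
We may assume that both quantities on the left are below $1/4$.

Then $\mathcal S$ contains the centered ball of radius $1/2$. Otherwise, separation gives a unit vector $e$ such that $Y=1/2-e^\top x$ is nonnegative on $\mathcal S$. By (A1), $\operatorname{Var}_\mu Y\le(3/4)^2=9/16$. This contradicts $\operatorname{Var}_\mu Y\ge1-1/4-1/16$.

By convexity, $(1+a)\mathcal S$ therefore contains the $a/2$-neighborhood of $\mathcal S$. Applying (A2) and differentiating at $a=0$ gives
$$
-p\operatorname{tr}M=\int_{\mathcal S}(d-|x|^2)\,d\gamma\ge\tfrac12\varphi(\Phi^{-1}(p))\ge\tfrac14p(1-p).
$$
The last step uses $\varphi(\Phi^{-1}(p))\ge\sqrt{2/\pi}\min\{p,1-p\}$, which follows from concavity. Since $\|M\|_F\ge|\operatorname{tr}M|/\sqrt d$, this proves (9).

The new mean is $u=\theta_t\bar x$, and $\Sigma_{t+1}+uu^\top-I=\theta_tM$. Put $a=(\alpha-p)/(4\sqrt d)\le1/4$. By (9), either $|u|\ge a$ or $\|\Sigma_{t+1}-I\|_F\ge a-a^2\ge3a/4$. Since $v-1-\log v\ge\frac14\min\{1,(v-1)^2\}$, formula (8) gives $D(q_{t+1}\|q_t)\ge a^2/16$ in both cases. This is (5).

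For the second assertion, write the safe mass as a function of the mean in the form $\Phi(z(m))$. By (A3), $z$ is concave. If $p_t\ge1/2$, then $z\ge0$ at $m_t$, and
$$
H_t=\varphi(z)\big(z\,\nabla z\nabla z^\top-\nabla^2z\big)\succeq0.
$$
Now (2) gives $\Sigma_{t+1}\preceq\Sigma_t$. ∎

### B.3 Proof of Theorem 1

We have $h(p)\le(\alpha-p)^2/(p(1-p))$. Thus $(\alpha-p)^2\ge\epsilon h(p)/4$ for $1/4\le p<\alpha$. For $p<1/4$ we have $(\alpha-p)^2\ge1/16\ge\epsilon/8$. By (4) and (5),
$$
h_t-h_{t+1}\ge\rho\min\{1,h_t\},\qquad\rho=\frac{\epsilon}{2048\,d}.\tag{10}
$$
At most $h_0/\rho$ passes start with $h_t>1$. Every later pass multiplies $h_t$ by at most $1-\rho$. By Pinsker's inequality, a pass is made only if $h_t>2\delta^2$. The number of later passes is therefore at most $1+\rho^{-1}\log(1/(2\delta^2))\le2\rho^{-1}\log(1/\delta)$. ∎

### B.4 Proof of Theorem 2(a)

By (3) and Lemmas 1 and 2, we have $\Sigma_t\preceq I$, and the eigenvalues of $\Sigma_t^{-1}\Sigma_{t+1}$ lie in $[\epsilon,1]$. For $a\ge0$,
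$$
\frac{a^2}{2+a}\le e^{-a}-1+a\le\frac{a^2}2.
$$
Put $c_\epsilon=2+\log(1/\epsilon)$. The first inequality, (8) and (4) give
$$
\ell_t^2:=|m_{t+1}-m_t|^2+\tfrac12\operatorname{dist}(\Sigma_t,\Sigma_{t+1})^2\le c_\epsilon(h_t-h_{t+1}).
$$
The second inequality and (A8) give
$$
F^{\rm loop}\le\tfrac12\big(|m_N|^2+\tfrac12\operatorname{dist}(I,\Sigma_N)^2\big)\le\tfrac12\Big(\sum_{t<N}\ell_t\Big)^2.
$$
Since $h_t\le h_0\le\log2<1$, inequality (10) implies
$$
\sqrt{h_t-h_{t+1}}\le\frac{h_t-h_{t+1}}{\sqrt{\rho h_t}}\le\frac2{\sqrt\rho}\big(\sqrt{h_t}-\sqrt{h_{t+1}}\big).
$$
Summing yields $F^{\rm loop}\le2c_\epsilon h_0/\rho\le2c_\epsilon F^\star/\rho$. ∎

### B.5 Proof of Theorem 2(b)

We use the region (6). Throughout, $d$ is sufficiently large, and positive constants $c,C$ depend only on $\epsilon,\delta,p_*$.

**Step 1: the cube.** For a standard Gaussian $Y\in\mathbb R^n$, put
$$
\Gamma(v)=\mathbb P(\|Y\|_\infty\le v)=(2\Phi(v)-1)_+^n,\qquad G_s(u)=\Gamma\Big(\frac{r+u/r}{\sqrt s}\Big).
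$$
Let $\beta=\log(1/p_*)\in(0,1)$. The estimate $1-\Phi(v)\sim\varphi(v)/v$ gives $r^2\sim2\lambda$ and $2n\varphi(r)\sim\beta r$. It also gives $G_1(u)\to\exp(-\beta e^{-u})$ for fixed $u$.

For $v=r+o(1/r)$, direct differentiation yields
$$
\Gamma'(v)\sim\beta p_*r,\qquad \frac{\Gamma''(v)}{\Gamma'(v)}=\frac{2(n-1)\varphi(v)}{2\Phi(v)-1}-v\sim(\beta-1)r.
$$
Hence, uniformly for $u=O(1/\lambda)$ and $0\le1-s\le\lambda^{-8}$,
$$
c\le G_s'(u)\le C,\qquad -C\le G_s''(u)\le0,\qquad |G_s(u)-p_*|\le C(|u|+\lambda^{-7}).\tag{11}
$$

**Step 2: the initial belief and a cheap alternative.** A belief $\mathcal N(m,\Sigma)\otimes\mathcal N(0,sI)$ has safe mass $\mathbb E\,G_s(U(x)/L)$. If $\Sigma\preceq I$, the event
$$
\mathcal E=\{\|x-m\|_\infty\le\lambda\}
$$
fails with probability at most $2ke^{-\lambda^2/2}$.

For $m=0$ we have $|U|\le2B$ on $\mathcal E$. By (11),
$$
p_0=p_*+O(\lambda^{-7}).\tag{12}
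$$
In particular, $1/2<p_0<\alpha-\delta$, and Theorem 1 gives $N\le d^2$.

Choose a constant $a>0$ with $\exp(-\beta e^{-a})>\alpha$. For $m=2aL(1,\dots,1)$, we have $U\ge\frac32aL-o(L)\ge aL$ on $\mathcal E$. The corresponding translate of $q_0$ is feasible, so
$$
F^\star\le2a^2kL^2\le C\lambda^{27}.
$$

**Step 3: estimates for one pass.** The region is invariant under permutations and sign changes of $y$. Every iterate therefore has the form $\mathcal N(m_t,\Sigma_t)\otimes\mathcal N(0,s_tI)$. From now on $m_t,\Sigma_t,b_t,H_t,K_t$ refer to the $x$-block, which obeys (2).

Put $\Lambda_t=\Sigma_t^{-1}$ and $\Delta_t=m_{t+1}-m_t$. By Lemmas 1 and 2, $\Lambda_t$ is nondecreasing and $s_t$ is nonincreasing. Also $4\delta\le\kappa_t\le2$ for $t<N$.

If $s_N<1-\lambda^{-9}\cdot 2\lambda=1-2\lambda^{-8}$, then (8) gives
$$
F^{\rm loop}\ge\tfrac n4(1-s_N)^2\ge n\lambda^{-16}\ge\tfrac14d\lambda^{-16},
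$$
as required. We therefore suppose that $s_N\ge1-2\lambda^{-8}$ and derive a contradiction. The derivation of (11) applies equally to this range of $s$.

Consider a pass with $|m_t|\le L/\lambda$. Evaluating derivatives of $G=G_{s_t}$ at $U(x)/L$, we have
$$
b_t=\frac1L\mathbb E[G'\nabla U],\qquad H_t=\frac1L\mathbb E[G'(-\nabla^2U)]+\frac1{L^2}\mathbb E[(-G'')\nabla U\nabla U^\top].\tag{13}
$$
Let $\pi(x)$ be the probability vector proportional to $(e^{-x_j-jB})_j$. Then
$$
\partial_jU=\pi_j-\frac{\psi'(x_j)}k,\qquad-\nabla^2U=(\operatorname{diag}\pi-\pi\pi^\top)+\frac1k\operatorname{diag}(\psi''(x_j)).\tag{14}
$$
Both matrices on the right are positive semidefinite.

Everywhere, $|G'|,|G''|\le Cd^2$, $\|\nabla^2U\|\le2$ and $|\nabla U|\le2+|x|$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $O(1/d)$ to (13). This is negligible against every fixed power of $1/\lambda$. On $\mathcal E$ we have $|U|/L=O(1/\lambda)$ and $|\nabla U|\le2$, so (11) applies. It follows that
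$$
|b_t|,\ |\Delta_t|,\ \|K_t\|\le C/L,\qquad \Delta_t^\top\Lambda_t\Delta_t\le C/L^2.\tag{15}
$$

Inverting (2) gives
$$
\Lambda_{t+1}-\Lambda_t=\kappa_tH_t+\big[\kappa_t^2b_tb_t^\top+K_t(\Lambda_t-K_t)^{-1}K_t\big].\tag{16}
$$
Since $\Lambda_t\succeq I$, the bracket is positive semidefinite and has norm at most $C/L^2$. We have $\psi''\ge2/(\lambda L)$ everywhere and $\psi''\ge c/\lambda$ on $[-4\lambda,4\lambda]$. Using the signs in (11), we obtain
$$
\Lambda_{t+1}-\Lambda_t\succeq\frac{c}{\lambda^2L^2}I,\tag{17}
$$
$$
\Lambda_{t+1}-\Lambda_t\succeq\frac{c}{\lambda^2L}e_je_j^\top\qquad\text{if }|m_{t,j}|\le3\lambda.\tag{18}
$$

Call coordinate $j\ge2$ *waiting* if $|m_{t,j}|\le3\lambda$ and $m_{t,j-1}\le B/2$. In that case $\pi_j\le e^{x_{j-1}-x_j-B}\le e^{-B/4}$ on $\mathcal E$. Equations (13), (14) and (16) then have two consequences:

- **(W1)** The off-diagonal part of row $j$ of $\Lambda_{t+1}-\Lambda_t$ has Euclidean norm at most $C/L^2$.
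- **(W2)** If also $|m_{t,j}|\ge2\lambda$, then $b_{t,j}m_{t,j}<0$. Indeed, on $\mathcal E$ the number $\psi'(x_j)$ has the sign of $m_{t,j}$ and absolute value at least $1/6$.

**Step 4: the mean follows a short path.** Put $\eta=\lambda^{-6}$, and let $\tau$ be the first $t$ with $p_t>p_0+\eta$. By (12), $\tau\le N\le d^2$. We claim that for $t\le\tau$,
$$
\sum_{i<t}\Delta_i^\top\Lambda_i\Delta_i\le C\eta,\qquad\sum_{i<t}|\Delta_i|\le CL\lambda^{-3/2}.\tag{19}
$$
Assume inductively that $|m_i|\le L/\lambda$ for all $i<t$. By (4) and (8), the terms with $i<t-1$ in the first sum total at most $2(h_0-h_{t-1})$. This is at most $4\eta$, since $|h'|\le2$ on $[1/2,\alpha]$. The last term is at most $C/L^2$ by (15).

Next, (17) gives
$$
\sum_{i<t}\|\Sigma_i\|\le\sum_{i<d^2}\Big(1+\frac{ci}{\lambda^2L^2}\Big)^{-1}\le C\lambda^3L^2.
$$
Cauchy–Schwarz yields the second bound in (19). That bound implies $|m_t|\le L/\lambda$ and closes the induction. Step 3 therefore applies to every $t<\tau$.

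**Step 5: a waiting coordinate stays near zero.** Let $T_j$ be the first $t\le\tau$ with $m_{t,j}>B/2$, and put $T_j=\infty$ if there is none. We claim that for $j\ge2$,
$$
|m_{t,j}|\le3\lambda\qquad\text{for all }t\le\min\{T_{j-1},\tau\}.\tag{20}
$$
Suppose this holds up to some $t<\min\{T_{j-1},\tau\}$. Then coordinate $j$ is waiting at all times $i\le t$. By (18), $(\Lambda_i)_{jj}\ge1+ci/(\lambda^2L)$. By (W1), the rest of row $j$ has norm at most $Ci/L^2$. Row $j$ of the identity $\Lambda_i\Delta_i=\kappa_ib_i$ thus gives
$$
\Delta_{i,j}=\frac{\kappa_ib_{i,j}}{(\Lambda_i)_{jj}}+\xi_i,\qquad|\xi_i|\le\frac{C\lambda^2}L|\Delta_i|.
$$
By (19), $\sum_{i\le t}|\xi_i|\le C\sqrt\lambda$.

If $m_{t+1,j}>2\lambda$, let $i_0\le t$ be the last time with $m_{i_0,j}\le2\lambda$. By (15), $m_{i_0+1,j}\le2\lambda+1$. By (W2), $b_{i,j}<0$ for $i_0<i\le t$. Hence
$$
m_{t+1,j}\le2\lambda+1+C\sqrt\lambda\le3\lambda.
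$$
The case $m_{t+1,j}<-2\lambda$ is the same with signs reversed. This proves (20).

**Step 6: waiting times multiply.** Suppose $j\ge2$ and $T_j<\infty$. By (20), $T_{j-1}<T_j$, and coordinate $j$ advances by at least $B/2-3\lambda\ge B/4$ between these times. By (18), (20) and monotonicity,
$$
\Lambda_i\succeq\frac{cT_{j-1}}{\lambda^2L}e_je_j^\top\qquad(i\ge T_{j-1}).
$$
Cauchy–Schwarz and (19) now give
$$
\frac{B^2}{16}\le T_j\sum_{T_{j-1}\le i<T_j}\Delta_{i,j}^2\le C\lambda^2L\eta\,\frac{T_j}{T_{j-1}}.
$$
Since $B^2=\lambda^{10}$ and $\lambda^2L\eta=\lambda^9$, we get $T_j\ge c\lambda T_{j-1}$.

As $T_1\ge1$, a finite $T_k$ would satisfy $T_k\ge(c\lambda)^{k-1}>d^2\ge\tau$, which is impossible. Hence $m_{\tau,k}\le B/2$. At time $\tau$ we therefore have $U(x)\le x_k+kB\le2kB$ on $\mathcal E$. By (11), (12) and monotonicity of $G_s$,
$$
p_\tau\le G_{s_\tau}(2kB/L)+O(1/d)\le p_0+C\lambda^{-7}<p_0+\eta.
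$$
This contradicts the definition of $\tau$. ∎

### B.6 Proof of Theorem 3

By symmetry, all iterates are centered. We show that they approach every centered Gaussian that is nearly feasible, and then construct a suitable one.

**Step 1: a decreasing divergence.** Let $\bar q$ be a centered Gaussian with
$$
\bar q(\mathcal S)\ge\alpha e^{-2\epsilon\delta}.\tag{21}
$$
Consider one pass, in coordinates where $q_t=\gamma$. Write $p=p_t$, $\theta=\theta_t$ and $\bar q=\mathcal N(0,e^{-2A})$. Let $V$ be the covariance of $\mu=\gamma(\cdot\mid\mathcal S)$, so that $V\preceq I$ by (A4). The tangent inequality from (A6), together with $A\preceq(e^{2A}-I)/2$, gives
$$
\log\frac{\bar q(\mathcal S)}p\le\operatorname{tr}\big(A(I-V)\big)\le\tfrac12\operatorname{tr}\big((e^{2A}-I)(I-V)\big)=(\mathbb E_\mu-\mathbb E_{q_t})\log\frac{\bar q}{q_t}.
$$
By (1), moment matching and (4),
$$
\begin{aligned}
D(q_{t+1}\|\bar q)-D(q_t\|\bar q)&=D(q_{t+1}\|q_t)-\theta(\mathbb E_\mu-\mathbb E_{q_t})\log\frac{\bar q}{q_t}\\
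&\le h(p)-\theta\log\frac\alpha p+2\theta\epsilon\delta.
\end{aligned}
$$
Since $\alpha-\theta=p\epsilon/(1-p)$, Pinsker's inequality gives
$$
h(p)-\theta\log\frac\alpha p=-\frac\epsilon{1-p}\Big(p\log\frac p\alpha+(1-p)\log\frac{1-p}\epsilon\Big)\le-2\theta\epsilon(\alpha-p).
$$
During a pass, $\alpha-p>\delta$. We conclude that
$$
D(q_N\|\bar q)\le D(q_0\|\bar q).\tag{22}
$$

**Step 2: a well-conditioned comparison belief.** Let $q^*$ be any feasible Gaussian. Set its mean to zero and lower all covariance eigenvalues above one to one. This preserves feasibility by (A5), and does not increase $F$ by (8). We may thus assume $q^*=\mathcal N(0,\Sigma^*)$ with $\Sigma^*\preceq I$.

For $0<\sigma<1$, let $\bar q=\mathcal N(0,\Sigma^*+\sigma^2(I-\Sigma^*))$. The function $g(x)=q^*(\mathcal S-x)$ is even and log-concave, with $g(0)\ge\alpha$. For $Z\sim\mathcal N(0,I-\Sigma^*)$ we have $\mathbb Eg(Z)=p_0\ge1/2$. The symmetric convex set $\mathcal K=\{g\ge1/4\}$ therefore contains $Z$ with probability at least $1/3$.

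If $\sqrt\sigma Z\in\mathcal K$, log-concavity gives $g(\sigma Z)\ge\alpha4^{-\sqrt\sigma}$. By (A7),
$$
\bar q(\mathcal S)=\mathbb Eg(\sigma Z)\ge\alpha4^{-\sqrt\sigma}\Big(2\Phi\big(\sigma^{-1/2}\Phi^{-1}(2/3)\big)-1\Big).
$$
Thus (21) holds for some $\sigma$ depending only on $\epsilon$ and $\delta$.

**Step 3: comparison of costs.** Apply the inequality $\mathbb E_{q_N}f\le D(q_N\|\bar q)+\log\mathbb E_{\bar q}e^f$ with $f=\log(\bar q/q_0)$. Together with (22), it gives
$$
F^{\rm loop}\le2D(q_0\|\bar q)+\log\mathbb E_{\bar q}\frac{\bar q}{q_0}=\sum_i\Big(\frac1{v_i}-1+\log v_i-\tfrac12\log\big(v_i(2-v_i)\big)\Big),
$$
where $v_i\in[\sigma^2,1]$ are the covariance eigenvalues of $\bar q$. Each summand is at most $C_\sigma(1-v_i)^2$. By (8),
$$
\sum_i(1-v_i)^2\le\|I-\Sigma^*\|_F^2\le4F[q^*].
$$
Taking the infimum over $q^*$ completes the proof. ∎

### B.7 Proof of Theorem 4

**(a)** Put $D_t=D(q_{t+1}\|q_t)$. By (8) and $\log v\le v/2$,
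$$
|m_{t+1}-m_t|^2\le2D_t\|\Sigma_t\|,\qquad\Sigma_{t+1}\preceq(2+4D_t)\Sigma_t.
$$
One pass therefore multiplies $|m_t|^2+\operatorname{tr}\Sigma_t$ by at most $2+8D_t\le2e^{4D_t}$. By (4), $\sum_tD_t\le h_0$, and by (3), $\Sigma_N\succeq\epsilon^NI$. Hence
$$
F^{\rm loop}\le\tfrac d2\,2^Ne^{4h_0}+\tfrac d2N\log(1/\epsilon).
$$
Theorem 1 and $h_0\le F^\star$ give the claim.

**(b)** For a positive integer $T$, take the cone (7) with
$$
w=\zeta\Big(\frac{\epsilon}{2d}\Big)^{T/2},\qquad\zeta=\min\{(2d)^{-1/2},\,1-2\epsilon\}.
$$
The belief $\mathcal N(a,1)\otimes\mathcal N(0,w^2I)$ is feasible for a sufficiently large $a=a(d,\epsilon)$. Thus $F^\star\le C(1+T)$, with $C$ independent of $T$. Also $F^\star\ge h_0\to\infty$ as $T\to\infty$.

By symmetry in $y$, $q_t=\mathcal N(m_t,v_t)\otimes\mathcal N(0,s_tI)$. Let $\mu_t=q_t(\cdot\mid\mathcal S)$ and $u_t=\mathbb E_{\mu_t}x-m_t$. The conditional probability of safety is nondecreasing in $x$, so $u_t\ge0$. By (1),
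$$
m_{t+1}=m_t+\theta_tu_t,\qquad v_{t+1}\ge\theta_t(1-\theta_t)u_t^2.\tag{23}
$$
Because $\mathcal S$ is a cone, $\int_{\mathcal S}a^dq_t(az)\,dz$ does not depend on $a>0$. Differentiation at $a=1$ gives
$$
\frac{\mathbb E_{\mu_t}[x(x-m_t)]}{v_t}+\frac{\mathbb E_{\mu_t}|y|^2}{s_t}=d.\tag{24}
$$

Put $M_t=m_t^2+v_t$. From (24) and $m_tx\le(m_t^2+x^2)/2$, we get $\mathbb E_{\mu_t}x^2\le2dM_t$. Hence $M_t\le(2d)^t$. Since $s_t\ge\epsilon^t$, we have $w^2M_t/s_t\le\zeta^2$ for $t\le T$. For these $t$,
$$
p_t\le q_t(|y_1|\le w|x|)\le\zeta,\qquad\frac{\mathbb E_{\mu_t}|y|^2}{s_t}\le2d\zeta^2\le1.
$$
The first bound shows that $N>T$ and $\theta_t\ge1/2$. By (A4), $\operatorname{Var}_{\mu_t}x\le v_t$, so the second bound and (24) give
$$
u_t(m_t+u_t)\ge(d-2)v_t\qquad(t\le T).\tag{25}
$$

We claim that $u_t\ge m_t$ for $t\le T$. This holds at $t=0$. If it holds at some $t<T$, then (23) gives $m_{t+1}\le2u_t$ and $v_{t+1}\ge\epsilon u_t^2/2\ge\epsilon m_{t+1}^2/8$. Since $(d-2)\epsilon\ge16$, inequality (25) yields
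$$
u_{t+1}(m_{t+1}+u_{t+1})\ge2m_{t+1}^2,
$$
and so $u_{t+1}\ge m_{t+1}$.

It follows that $m_{t+1}\ge\frac32m_t$ for $t\le T$. Moreover, $m_1\ge\frac12\sqrt{d-2}\ge1$ by (25), and $m_t$ never decreases. Therefore
$$
F^{\rm loop}\ge\tfrac12m_N^2\ge\tfrac12(3/2)^{2T}\ge\exp(cF^\star)
$$
for a constant $c>0$ and all large $T$. ∎
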